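\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Maj}{\mathit{Maj}}
\newcommand{\Un}{\mathit{Un}}
\newcommand{\ax}[1]{\textup{\textbf{(#1)}}}
\newcommand{\axn}[2]{\textup{\textbf{(#1)}}$_{#2}$}

\begin{document}
\title{Reducibility to subsocieties and majority rule:\\ how much fairness has to be assumed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extending a theorem of Woeginger, Krukowski characterized majority (plurality) rule for multiple candidates by anonymity, neutrality, Pareto optimality, the duel property and reducibility to subsocieties. We show that, given the last two axioms, anonymity is superfluous and weakened forms of the other two need to be checked at just one electorate size $n\geqslant 3$. If at that size unanimous voters get their way and no duellist wins both a duel and its mirror image, then on electorates of at most $n$ voters the method is either majority rule or strict unanimity. For four or more candidates we deduce that neutrality and reducibility characterize majority rule, provided that infinitely many contested profiles without abstentions have a winner. For three candidates the duel property cannot be omitted: continuum many methods satisfy the other four axioms.
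\end{abstract}

\section{Introduction}
\label{section:intro}

``The graveyards are full of indispensable men'', runs an old saying. Councils and parliaments go on deciding when one of their members is away, and we expect what they decide then to bear some relation to what they would have decided in full attendance. This paper is about a precise form of that expectation, and about how little has to be added to it before the voting method is determined.

The story begins with May, who proved in 1952 that majority rule is the only method of choosing between two candidates which is anonymous, neutral and positively responsive (see \cite{May}). The first two conditions ask for equal treatment of the voters and of the candidates. The third asks that extra support should preserve a victory and turn a tie into one. Many authors have since replaced the third condition or admitted more candidates. The following contributions are the closest to ours:

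\begin{itemize}
\item In 2003 Woeginger characterized majority rule for two candidates by neutrality, Pareto optimality and \emph{reducibility to subsocieties} (see \cite{Woeginger}). The last axiom says that the outcome stays the same if each ballot is replaced with the decision of all the other voters. A related approach was developed by Miroiu (see \cite{Miroiu}).

\item In 2006 Goodin and List carried May's theorem over to any number of candidates, with each voter naming at most one of them (see \cite{GoodinList}).

\item In 2009 Quesada gave parallel axiomatizations of majority and unanimity for two candidates, based on splitting the society into two represented groups (see \cite{Quesada}).

\item In 2018 Pop\l{}awski studied anonymous and neutral methods which ignore abstainers and are unaffected by a new voter who agrees with the outcome. He showed that they can elect only the candidate with the most votes (see \cite{Poplawski}).

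\item In 2023 Krukowski extended Woeginger's approach to $m\geqslant 2$ candidates (see \cite[Theorem 3]{Krukowski}). He proved that majority rule is the only method satisfying anonymity, neutrality, Pareto optimality, reducibility to subsocieties and the \emph{duel property}, which bars an outsider from winning a contest between two candidates. The duel property is redundant there for $m\geqslant 4$.
\end{itemize}

\noindent
Following \cite{Krukowski} we say ``majority rule'' for what is also called plurality rule. Its characterizations for ranked ballots, such as \cite{Ching} and the recent \cite{Goto}, belong to a different model.

Our starting point is Krukowski's theorem. Like Woeginger's, it imposes fairness on electorates of every size. We show that much less is needed.

Our main result, Theorem \ref{main}, assumes the duel property and reducibility, and inspects a \emph{single} size $n\geqslant 3$. There we ask only that a unanimous vote be respected and that no duellist win both a duel and its mirror image. Exactly two possibilities remain for electorates of at most $n$ voters: majority rule and strict unanimity. Pareto optimality at size $n$ selects the former. The proof in \cite{Krukowski} climbs from small electorates to large ones and uses neutrality at each step, which we cannot do. We prove instead that a departure from majority rule in a small electorate leaves a trace in the larger ones. For two candidates we also obtain a single-size version of Woeginger's theorem, in which the duel property is not assumed (Corollary \ref{two}).

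Next, we keep neutrality at all sizes but give up every axiom that says who should win. For $m\geqslant 4$, a neutral and reducible method is majority rule as soon as infinitely many contested profiles without abstentions have a winner (Theorem \ref{trichotomy} and Corollary \ref{global}).

Finally, it is suggested in \cite{Krukowski}, without proof, that the duel property is essential for $m=3$. Theorem \ref{three} confirms this. The other four axioms admit continuum many methods, and under one of them a candidate with no votes defeats a rival backed by all but three of the voters, for every number of voters from six on.

\section{Fairness at a single size: the toolbox}
\label{section:toolbox}

We work in the model of \cite{Krukowski}. There are $m\geqslant 2$ candidates, represented by the basis vectors $e_1,\ldots,e_m$ of $\mathbb{R}^m$, and we put $X:=\{0,e_1,\ldots,e_m\}$. The vector $0$ means an abstention when it is a ballot and a tie when it is an outcome. A profile with $n$ voters is an element $P=(P_1|\ldots|P_n)$ of $X^n$, and a social choice function is a map
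$$f:\bigcup_{n\geqslant 1}X^n\longrightarrow X.$$
We often write profiles as words, so that $e_1e_2^20=(e_1|e_2|e_2|0)$. By $\Sigma_k(P)$ we denote the number of votes for candidate $k$. We call $P$ a \emph{Pareto profile} for $k$ if $k$ is the one and only candidate receiving votes. We call it a \emph{duel profile} for two distinct candidates $i,j$ if all its entries lie in $\{0,e_i,e_j\}$. The \emph{mirror image} $\overline{P}$ of such a duel arises by interchanging $e_i$ and $e_j$.

If $P$ has $n\geqslant 2$ voters and $P^{-l}$ is $P$ without the $l$-th voter, then the \emph{reduction} of $P$ is the profile
$$R_fP:=\big(f(P^{-1})|\ldots|f(P^{-n})\big).$$
We write $R$ when $f$ is clear from the context. Here are the five axioms of Krukowski's theorem.

\begin{description}
\item[\hspace{0.4cm} Anonymity (A).] Permuting the voters does not change the outcome.

\item[\hspace{0.4cm} Neutrality (N).] We have $f(\tau P)=\tau f(P)$ for every permutation $\tau$ of the candidates (with $\tau0=0$).

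\item[\hspace{0.4cm} Pareto optimality (PO).] If $P$ is a Pareto profile for $k$, then $f(P)=e_k$.

\item[\hspace{0.4cm} Duel property (DP).] If at most two candidates receive votes in $P$ and $\Sigma_k(P)=0$, then $f(P)\neq e_k$. In particular, $f(0^n)=0$.

\item[\hspace{0.4cm} Reducibility to subsocieties (RS).] We have $f(P)=f(R_fP)$ whenever $P$ has at least two voters.
\end{description}

In \cite{Krukowski} the duel property reads: $f(P)\in\{0,e_i,e_j\}$ for each duel profile of $i$ and $j$. For $m\geqslant3$ this is equivalent to our wording, because a profile as in \ax{DP} is a duel of two candidates other than $k$. For $m=2$ that condition is void, while ours follows from \ax{N} and \ax{PO} by Lemma \ref{basic} below. The five axioms taken together are therefore the same as in \cite{Krukowski}.

We shall use the following weakenings of \ax{PO} and \ax{N}.

\begin{description}
\item[\hspace{0.4cm} Unanimity (U).] We have $f(e_k^n)=e_k$ for every candidate $k$.

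\item[\hspace{0.4cm} No bias (NB).] There is no duel profile $P$ of candidates $i,j$ such that $f(P)=f(\overline{P})\in\{e_i,e_j\}$.
\end{description}

\noindent
The second condition is an analogue of the absence of reversal bias for ranked ballots (see \cite{SaariBarney}). It says nothing about profiles in which three candidates receive votes, and it allows a victory in $P$ to become a tie in $\overline{P}$.

An axiom with a subscript, such as \axn{NB}{n}, is imposed \emph{only on profiles with exactly $n$ voters}. Without a subscript it is imposed at all sizes, unless we say otherwise.

\begin{lemma}
\label{basic}
Axiom \axn{N}{n} implies \axn{NB}{n}, which in turn implies $f(0^n)=0$. Moreover, \ax{DP} follows from \ax{N} if $m\geqslant4$, and from \ax{N} and \ax{PO} if $m=2$.
\end{lemma}
\begin{proof}
Under \axn{N}{n}, if $i$ wins a duel with $j$, then $j$ wins its mirror image. The profile $0^n$ is a duel of any two candidates and is its own mirror image, so under \axn{NB}{n} it has no winner. Together with \ax{PO}, this gives \ax{DP} for $m=2$. The claim for $m\geqslant4$ is \cite[Lemma 1]{Krukowski}: if $P$ and $k$ are as in \ax{DP}, then some other candidate $l$ has no votes either, and the transposition of $k$ and $l$ fixes $P$ but moves $e_k$.
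\end{proof}

Our two protagonists are majority rule and strict unanimity:
\begin{align*}
\Maj(P)&:=\begin{cases} e_k & \text{if } \Sigma_k(P)>\Sigma_l(P)\text{ for all candidates } l\neq k,\\ 0&\text{if there is no such }k,\end{cases}\\
\Un(P)&:=\begin{cases} e_k & \text{if every entry of $P$ equals } e_k,\\ 0&\text{if there is no such }k.\end{cases}
\end{align*}
Under $\Un$ a single abstention blocks a decision. We record how the two rules reduce profiles. For $\Maj$, this computation underlies the arguments of \cite{Woeginger} and \cite{Krukowski}.

\begin{lemma}
\label{reductions}
Let $P$ have $n\geqslant2$ voters.
\begin{enumerate}
\item If $\Maj(P)=e_k$, then $R_{\Maj}P$ is a Pareto profile for $k$.
\item If $P\neq0^n$ and exactly two candidates $i,j$ share the highest number of votes, then $R_{\Maj}P$ arises from $P$ by interchanging $e_i$ and $e_j$ and replacing all other entries with $0$.
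\item In the remaining cases $R_{\Maj}P=0^n$.
\item If $n\geqslant3$ and $\Un(P)=0$, then $R_{\Un}^2P=0^n$.
\end{enumerate}
In particular, $R_{\Maj}P$ is always a duel profile, and both $\Maj$ and $\Un$ satisfy \ax{RS}.
\end{lemma}
\begin{proof}
In the first case, removing a voter leaves $k$ either ahead or tied for the lead. Removing someone who does not vote for $k$ (or anybody, if there is no such voter) leaves $k$ ahead. In the second case, removing a supporter of one of the two leaders makes the other one win, and any other removal preserves the tie. In the third case either nobody votes or at least three candidates share the lead, so a tie survives every removal.

If $n\geqslant3$, then any two of the subsocieties overlap and cover the whole society. Hence $\Un(P)=0$ implies that $R_{\Un}P$ has at most one nonzero entry. Each subsociety of this profile contains an abstainer, so $R_{\Un}^2P=0^n$. Finally, $R_{\Un}$ fixes each $e_k^n$, and for $n=2$ it merely swaps the two voters. The last sentence of the lemma follows.
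\end{proof}

\section{The strength of reducibility to subsocieties}
\label{section:reducibility}

We need two auxiliary results. The first one carries unanimity down to small electorates, and carries information about two voters back up.

\begin{lemma}
\label{descent}
Let $n\geqslant2$. Suppose that $f$ satisfies \ax{RS} for at most $n$ voters and that $f(x^n)=x$ for every $x\in X$. Then:
\begin{enumerate}
\item $f(x^t)=x$ and $f(xy)=f(yx)$ for all $x,y\in X$ and $1\leqslant t\leqslant n$;
\item if $x\neq y$ and $f(xy)=x$, then $f(P)=x$ for every profile $P$ with at most $n$ voters which has entries in $\{x,y\}$ and contains $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $2\leqslant t\leqslant n$ and $f(x^t)=x$ for all $x$. For a given $x$ put $y:=f(x^{t-1})$. By \ax{RS} we have $x=f(x^t)=f(y^t)=y$. Downward induction gives the first equality. In particular $f(x)=x$, so $R(xy)=yx$, which gives the second.

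The second part holds for at most two voters. Let $P$ have $t$ voters, where $3\leqslant t\leqslant n$, and assume the claim for $t-1$. If $x$ occurs in $P$ at least twice, then $RP=x^t$ and $f(P)=x$. If it occurs once, then $RP$ consists of one $y$ and $t-1\geqslant2$ copies of $x$, so the previous sentence applies to $RP$.
\end{proof}

The next lemma is the core of the paper. It shows that a duel decided against majority rule in a small electorate produces a bias in a large one.

\begin{lemma}
\label{persistence}
Suppose that $f$ satisfies \ax{DP}, \ax{PO} and \ax{RS} for at most $n$ voters. If $f$ differs from $\Maj$ on some duel profile with at most $n$ voters, then $f$ violates \axn{NB}{n}.
\end{lemma}
\begin{proof}
Denote the votes for the two duellists by $+$ and $-$. In this proof a \emph{word} is a profile with at most $n$ entries, all of them in $\{+,-,0\}$. By \ax{DP}, the reduction of a word is a word. For a word $Y$ let $a(Y)$ be the smaller of the two vote counts, $z(Y)$ the number of zeros and $d(Y)$ the absolute difference of the vote counts. Call $Y$ \emph{correct} if $f(Y)=\Maj(Y)$.

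Choose an incorrect word $W$ for which the triple
$$(a,z,d):=(a(W),z(W),d(W))$$
is lexicographically least. By \ax{PO} and \ax{DP} we have $a\geqslant1$. By minimality,
\begin{equation}
\label{minimal}
Y\text{ is correct if } a(Y)<a,\ \text{ or if } a(Y)=a\text{ and } z(Y)<z.
\end{equation}
If $d>0$, then deleting any letter of $W$ lowers the triple, so $RW=R_{\Maj}W$. Lemma \ref{reductions}, \ax{PO} and \ax{RS} then make $W$ correct. Therefore $d=0$ and $f(W)\neq0$.

Call a word \emph{balanced} if it has exactly $a$ pluses and $a$ minuses. It follows from \eqref{minimal} that
\begin{equation}
\label{flip}
f(Y^{-l})=\overline{Y_l}\quad\text{whenever $Y$ is balanced and } Y_l\neq0.
\end{equation}
If a balanced word has exactly $z$ zeros, then deleting a zero gives the outcome $0$, again by \eqref{minimal}. Such a word reduces to its mirror image, so
\begin{equation}
\label{even}
f(\overline{Y})=f(Y)\quad\text{for every balanced $Y$ of length } 2a+z.
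\end{equation}
Thus $W$ violates \axn{NB}{2a+z}. We shall lengthen this violation to $n$ voters by adding abstainers. Since $f$ need not be anonymous, their positions matter.

\medskip\noindent
\textbf{Case 1: Nobody abstains in $W$.}

Put $s:=f(W)=f(\overline W)$. As $z=0$ and $a\geqslant1$, we can write $W=UV$, where the last letter of $U$ and the first letter of $V$ are opposite signs. We first claim that
\begin{equation}
\label{insert}
f(Us^jV)=f(\overline{U}s^j\overline{V})=s\qquad\text{for } 0\leqslant j\leqslant n-2a.
\end{equation}
This is known for $j=0$. Let $j\geqslant1$, assume the claim for $j-1$, and let $Y$ be either of the two words. One neighbour of the inserted block equals $s$, so the block lies in a run of $j+1$ letters $s$. Deleting any of these letters gives the corresponding word for $j-1$, whose outcome is $s$. Deleting any of the $a$ letters $\overline{s}$ also gives the outcome $s$, by \eqref{minimal}. Hence at least $a+j+1$ of the $2a+j$ letters of $RY$ equal $s$, and at most $a-1$ equal $\overline{s}$. By \eqref{minimal} we get $f(Y)=f(RY)=s$, which proves \eqref{insert}.

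Next we claim that
$$f(U0^jV)=f(\overline{U}0^j\overline{V})=s\qquad\text{for } 0\leqslant j\leqslant n-2a.$$
Again this is known for $j=0$. If it holds for $j-1$, then \eqref{flip} yields
$$R(U0^jV)=\overline{U}s^j\overline{V}\qquad\text{and}\qquad R(\overline{U}0^j\overline{V})=Us^jV,$$
so it holds for $j$ by \eqref{insert}. For $j=n-2a$ we obtain a violation of \axn{NB}{n}.

\medskip\noindent
\textbf{Case 2: Somebody abstains in $W$.}

Fix a zero of $W$ and let $p$ be the number of nonzero letters to its left. The \emph{pocket} of a balanced word $Y$ is the (possibly empty) block of those zeros which have exactly $p$ nonzero letters to their left. Let $r(Y)$ be the number of zeros outside the pocket. Note that $r(\overline{Y})=r(Y)$ and $r(W)<z$.

Let $B_t$ be the set of balanced words of length $t$ with a nonzero outcome. We prove the following for $2a+z\leqslant t\leqslant n$:
\begin{quote}
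$(*)_t$\quad The set $B_t$ is nonempty, the minimum $r_t$ of $r$ on $B_t$ is less than $z$, and $f(\overline{Y})=f(Y)$ for every $Y\in B_t$ with $r(Y)=r_t$.
\end{quote}
For $t=2a+z$ this follows from $W\in B_t$ and \eqref{even}. Assume $(*)_t$ with $t<n$, and let $Y$ be any balanced word of length $t+1$ with $r(Y)\leqslant r_t$. It has more than $z$ zeros, so its pocket is nonempty. Let $Y'$ be $Y$ with one zero deleted from the pocket, and put $s:=f(Y')$.

Deleting a zero outside the pocket of $Y$ gives a balanced word of length $t$ with $r<r_t$, whose outcome must be $0$. In view of \eqref{flip}, the word $RY$ is therefore $\overline{Y}$ with every zero of the pocket replaced by $s$.

If $s=0$, then $RY=\overline{Y}$ and $f(Y)=f(\overline{Y})$. If $s\neq0$, then $RY$ has $a$ letters $\overline{s}$, more than $a$ letters $s$ and $r(Y)<z$ zeros. It is correct by \eqref{minimal}, so $f(Y)=s$. Furthermore, in this situation $Y'\in B_t$ and $r(Y')=r(Y)\leqslant r_t$. Hence $r(Y')=r_t$, and $(*)_t$ gives $f(\overline{Y'})=s$. The same computation applied to $\overline{Y}$ now shows that $f(\overline{Y})=s$.

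We have proved that $f(\overline{Y})=f(Y)$ for every balanced $Y$ of length $t+1$ with $r(Y)\leqslant r_t$. We have also proved that adding a zero to the pocket of a word in $B_t$ with $r=r_t$ gives a word in $B_{t+1}$. Thus $B_{t+1}$ is nonempty and $r_{t+1}\leqslant r_t<z$, which establishes $(*)_{t+1}$. Finally, $(*)_n$ supplies a violation of \axn{NB}{n}.
\end{proof}

\begin{theorem}
\label{main}
Let $m\geqslant2$ and $n\geqslant3$, and let $f$ satisfy \ax{DP} and \ax{RS} for at most $n$ voters. Then $f$ satisfies \axn{U}{n} and \axn{NB}{n} if and only if one of the following holds:
\begin{enumerate}
\item $f=\Maj$ on all profiles with at most $n$ voters;
\item $f=\Un$ on all profiles with at most $n$ voters.
\end{enumerate}
In particular, $f$ satisfies \axn{PO}{n} and \axn{NB}{n} if and only if the first possibility holds.
\end{theorem}
\begin{proof}
Both rules are unanimous and neutral, and only $\Maj$ satisfies \axn{PO}{n}. So it suffices to assume \axn{U}{n} and \axn{NB}{n} and to prove that one of the two possibilities holds. As $f(0^n)=0$, Lemma \ref{descent} is available.

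First, $f(e_ie_j)=0$ for $i\neq j$. Otherwise, by \ax{DP}, this outcome would be one of the duellists, say $e_i$. Lemma \ref{descent} would then give $f(e_ie_j^{n-1})=f(e_je_i^{n-1})=e_i$, contrary to \axn{NB}{n}.

By \ax{DP} we have $f(e_k0)\in\{e_k,0\}$. Call candidate $k$ \emph{strong} if $f(e_k0)=e_k$ and \emph{weak} otherwise. By Lemma \ref{descent}, for at most $n$ voters a strong candidate wins all of his Pareto profiles, while those Pareto profiles of a weak candidate which contain an abstention end in a tie.

Suppose that $i$ is strong and $j$ is weak. For $1\leqslant t\leqslant n-2$ we have
\begin{align*}
R(e_ie_j0^t)&=0\,e_i\,y^t,\quad\text{where } y=f(e_ie_j0^{t-1}),\\
R(e_je_i0^t)&=e_i\,0\,w^t,\quad\text{where } w=f(e_je_i0^{t-1}).
\end{align*}
For $t=1$ we have $y=w=0$. By induction on $t$, both reductions are Pareto profiles for $i$, and so $f(e_ie_j0^t)=f(e_je_i0^t)=e_i$. For $t=n-2$ this contradicts \axn{NB}{n}. Only two cases are left.

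\medskip\noindent
\textbf{Case 1: All candidates are strong.}

Then \ax{PO} holds for at most $n$ voters. By Lemma \ref{persistence}, $f$ agrees with $\Maj$ on all duel profiles with at most $n$ voters, and in particular on one-voter profiles. Suppose that $f=\Maj$ for $t-1$ voters, where $2\leqslant t\leqslant n$, and let $P$ have $t$ voters. By Lemma \ref{reductions}, $R_fP=R_{\Maj}P$ is a duel profile and
$$f(P)=f(R_{\Maj}P)=\Maj(R_{\Maj}P)=\Maj(P).$$

\medskip\noindent
\textbf{Case 2: All candidates are weak.}

The values found so far show that $f=\Un$ for at most two voters. Suppose that $f=\Un$ for $t-1$ voters, where $3\leqslant t\leqslant n$, and let $P$ have $t$ voters. If $P=e_k^t$, then $f(P)=e_k$ by Lemma \ref{descent}. Otherwise Lemma \ref{reductions} gives $f(P)=f(R_{\Un}^2P)=f(0^t)=0$.
\end{proof}

For two candidates and under \axn{PO}{n}, nothing but reducibility has to be assumed about the smaller electorates.

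\begin{corollary}
\label{two}
Let $m=2$ and $n\geqslant3$. If $f$ satisfies \axn{PO}{n}, \axn{NB}{n} and, for at most $n$ voters, \ax{RS}, then $f=\Maj$ on all profiles with at most $n$ voters.
\end{corollary}
\begin{proof}
By Lemma \ref{basic} we have $f(0^n)=0$, so Lemma \ref{descent} applies. It suffices to show that $f(e_10)=e_1$. The same argument then gives $f(e_20)=e_2$, Lemma \ref{descent} gives \ax{DP} for at most $n$ voters, and Theorem \ref{main} finishes the proof.

The value $f(e_10)=0$ is excluded by Lemma \ref{descent} and \axn{PO}{n}. Suppose that $f(e_10)=e_2$. Put $g_t(x,y):=f(xy^{t-1})$. For $3\leqslant t\leqslant n$, axiom \ax{RS} gives
$$g_t(x,y)=g_t\big(y,g_{t-1}(x,y)\big).$$
Since $g_t(v,v)=v$, induction on $t$ shows that
\begin{equation}
\label{stuck}
g_3(x,y)=g_3(y,v)=v\quad\text{implies}\quad g_n(x,y)=g_n(y,v)=v.
\end{equation}
Let $w:=f(0e_2)$. The recursion yields
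$$v:=g_3(e_1,0)=g_3(0,e_2)=g_3(e_2,w).$$
If $v=0$ or $v=e_2$, then \eqref{stuck} gives $g_n(e_1,0)=v$, contrary to \axn{PO}{n}. So $v=e_1$. This forces $w=e_1$, because for $w\in\{0,e_2\}$ Lemma \ref{descent} would give $v=g_3(0,e_2)=w$. But now \eqref{stuck} gives $g_n(0,e_2)=e_1$, which again contradicts \axn{PO}{n}.
\end{proof}

When neutrality is assumed at all sizes, we can dispense with unanimity as well. For $n^*\in\{2,3,\ldots\}\cup\{\infty\}$, the \emph{truncation at $n^*$} of a social choice function agrees with it for at most $n^*$ voters and returns $0$ for more voters. Truncations of $\Maj$ and $\Un$ clearly satisfy \ax{N}, \ax{DP} and \ax{RS}.

\begin{theorem}
\label{trichotomy}
Let $f$ satisfy \ax{N} and \ax{RS}. If $m\leqslant3$, assume also \ax{DP}. Then one of the following holds:
\begin{enumerate}
\item $f$ is a truncation of $\Maj$;
\item $f$ is a truncation of $\Un$;
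\item $f(P)=0$ whenever $P$ has at least two voters and nobody abstains.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{basic}, \ax{DP} and \ax{NB} hold for every $m$. By \ax{DP} and \ax{N}, for each $n$ either \axn{U}{n} holds or $f(x^n)=0$ for all $x\in X$. Taking $n=1$, we see that for $i\neq j$ the reduction of $e_ie_j$ is $e_je_i$ or $00$. In both cases \ax{RS}, \ax{DP} and \ax{NB} give $f(e_ie_j)=0$.

If \axn{U}{2} fails, then $f$ vanishes on all two-voter profiles without abstentions. By induction, every longer profile without abstentions reduces to a zero profile, and the third possibility holds.

Otherwise let $n^*\geqslant2$ be the supremum of those $n$ for which \axn{U}{n} holds. We claim that for at most $n^*$ voters $f$ agrees with a single rule $g\in\{\Maj,\Un\}$. For $n^*\geqslant3$ this follows from Theorem \ref{main}, as the value $f(e_10)$ tells the two rules apart. For $n^*=2$ it follows from Lemma \ref{descent}, from $f(e_ie_j)=0$, and from the fact that by \ax{DP} and \ax{N} either $f(e_k0)=e_k$ for all $k$ or $f(e_k0)=0$ for all $k$.

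It remains to treat larger electorates when $n^*$ is finite. Let $P$ have $n=n^*+1\geqslant3$ voters. At this size $R_f=R_g$, and $f$ vanishes on constant profiles. If $g=\Un$, then $R^2P$ is constant by Lemma \ref{reductions}, so $f(P)=0$. If $g=\Maj$, then $Q:=RP$ is a Pareto profile or a duel with equal vote counts. In the former case $RQ$ is a Pareto profile with at least two votes, so $R^2Q$ is constant. In the latter case $RQ=\overline{Q}$, so $f(Q)=0$ by \ax{DP} and \ax{NB}. Either way $f(P)=0$. By induction, all longer profiles reduce to zero profiles and have outcome $0$.
\end{proof}

We do not list the functions of the third kind, which cannot elect anybody even when two or more voters all support the same candidate. The next condition rules them out without saying who ought to win.

\begin{description}
\item[\hspace{0.4cm} Minimal decisiveness (MD).] There are infinitely many profiles $P$ with $f(P)\neq0$ in which nobody abstains and which are contested, i.e., at least two candidates receive votes.
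\end{description}

\begin{corollary}
\label{global}
Each of the following conditions is equivalent to $f=\Maj$.
\begin{enumerate}
\item $f$ satisfies \ax{DP} and \ax{RS}, and for infinitely many $n$ it satisfies both \axn{PO}{n} and \axn{NB}{n}. Here \ax{DP} may be omitted if $m=2$.
\item $f$ satisfies \ax{N}, \ax{DP}, \ax{RS} and \ax{MD}. Here \ax{DP} may be omitted if $m\geqslant4$.
\item $f$ satisfies \ax{N}, \ax{DP}, \ax{PO} and \ax{RS}. Here \ax{DP} may be omitted if $m\neq3$.
\end{enumerate}
\end{corollary}
\begin{proof}
Majority rule satisfies all these axioms (for \ax{RS} see Lemma \ref{reductions}). The first condition is sufficient by Theorem \ref{main} and Corollary \ref{two}. The second is sufficient by Theorem \ref{trichotomy}: there are finitely many profiles of each size, so \ax{MD} excludes everything except the truncation of $\Maj$ at $\infty$. The third implies the first by Lemma \ref{basic}.
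\end{proof}

\section{Three candidates and the role of the axioms}
\label{section:three}

The last part of Corollary \ref{global} contains the theorems of both Woeginger and Krukowski. We now show that its exception for three candidates is genuine, even if anonymity is restored.

\begin{theorem}
\label{three}
Let $m=3$.
\begin{enumerate}
\item Continuum many social choice functions satisfy \ax{A}, \ax{N}, \ax{PO} and \ax{RS}.
\item One such function has $f(e_1^{n-3}e_2^20)=e_3$ for every $n\geqslant6$.
\end{enumerate}
\end{theorem}
\begin{proof}
All functions in this proof are anonymous, so we write $[a,b,c;z]$ for any profile with $a,b,c$ votes for candidates $1,2,3$ and with $z$ abstentions.

\medskip\noindent
\textbf{Part 1.} Let $S\subseteq\{2,4,6,\ldots\}$. For $a\in S$ put
$$f_S[a,a,0;0]:=e_3,\qquad f_S[a+1,a,0;0]:=0,$$
and extend these values by neutrality. Call the profiles concerned \emph{exceptional}, of the first and second type respectively. Elsewhere put $f_S:=\Maj$. Distinct sets give distinct functions, and all of them satisfy \ax{A}, \ax{N} and \ax{PO}. We check \ax{RS}.

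Suppose that no $P^{-l}$ is exceptional. Then $P$ is not of the second type and $RP=R_{\Maj}P$. By Lemma \ref{reductions}, either neither $P$ nor $RP$ is exceptional, or $P$ is of the first type and $RP=\overline{P}$. In both cases $f_S(RP)=f_S(P)$.

If some $P^{-l}$ is exceptional, then up to relabelling the candidates $P$ appears in the following table, with $a\in S$. The entries use $a\geqslant2$ and $a+1\notin S$.
$$\begin{array}{c|c|c}
P&RP&f_S(P)=f_S(RP)\\ \hline
{}[a+1,a,0;0]&[a,0,a+1;0]&0\\
{}[a,a,1;0]\text{ or }[a,a,0;1]&[a,a,1;0]&0\\
{}[a+1,a+1,0;0]&[0,0,0;2a+2]&0\\
{}[a+2,a,0;0]&[a,0,0;a+2]&e_1\\
{}[a+1,a,1;0]\text{ or }[a+1,a,0;1]&[a,0,0;a+2]&e_1
\end{array}$$
Thus $f_S$ satisfies \ax{RS}.

\medskip\noindent
\textbf{Part 2.} We single out some labelled profiles, called \emph{seeds}. Each Pareto profile for $k$ is a seed with label $e_k$. The profiles
$$[1,1,0;1],\qquad[2,2,0;0],\qquad[2,2,1;0]$$
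are seeds with label $e_3$, and their images under a permutation $\tau$ of the candidates are seeds with label $\tau e_3$. These labels are unambiguous.

Put $f(x):=x$ for one voter. Suppose that $f$ has been defined for $n-1$ voters and satisfies \ax{A}, \ax{N} and \ax{PO} there. This determines $R$ on $X^n$, and $R$ commutes with permutations of the voters and of the candidates. We verify below that $R$ sends each seed to a seed with the same label. For $P\in X^n$ we may then define $f(P)$ as the common label of the seeds in the sequence $P,RP,R^2P,\ldots$, and as $0$ if this sequence contains no seed. Then \ax{A}, \ax{N}, \ax{PO} and \ax{RS} hold for $n$ voters.

A Pareto profile for $k$ reduces to a Pareto profile for $k$, so only the three special seeds need checking. The construction gives $f=\Maj$ for two voters. For three voters $R=R_{\Maj}$, so $R[1,1,0;1]=[1,1,0;1]$, and by Lemma \ref{reductions} the function $f$ differs from $\Maj$ only on this seed and its relabellings. For four and then five voters we compute:
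$$\begin{array}{c|c|c}
P&RP&f(P)\\ \hline
{}[2,2,0;0]&[2,2,0;0]&e_3\\
{}[2,1,0;1]&[2,0,2;0]&e_2\\
{}[2,1,1;0]&[2,0,0;2]&e_1\\
{}[3,1,0;0]&[4,0,0;0]&e_1
\end{array}
\qquad
\begin{array}{c|c|c}
P&RP&f(P)\\ \hline
{}[2,2,1;0]&[2,2,1;0]&e_3\\
{}[2,2,0;1]&[2,2,1;0]&e_3\\
{}[3,2,0;0]&[2,0,3;0]&0\\
{}[3,1,0;1]&[2,3,0;0]&0
\end{array}$$
The first rows complete the verification for seeds. The two zero outcomes arise because $[3,2,0;0]$ reduces to a relabelling of itself and so never reaches a seed.

Induction on $t$ gives $f[t,1,0;0]=e_1$ for $t\geqslant2$. Also $f[3,3,0;0]=0$, since this profile reduces to $0^6$. We claim that
\begin{equation}
\label{leaders}
f[t,2,0;0]=f[t,1,0;1]=f[t,3,0;0]=e_1\qquad\text{for } t\geqslant4.
\end{equation}
We treat the three families in this order, each by induction on $t$. Removing a supporter of candidate $1$ gives the outcome $0$ if $t=4$ and $e_1$ if $t>4$. Removing anybody else gives $e_1$, by \ax{PO} or by a family already treated. The reduction is thus a Pareto profile for candidate $1$, which proves \eqref{leaders}.

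Finally, the table shows that $R[3,2,0;1]=[0,0,3;3]$, so $f[3,2,0;1]=e_3$. If $t\geqslant4$ and $f[t-1,2,0;1]=e_3$, then \eqref{leaders} gives $R[t,2,0;1]=[3,0,t;0]$. By \eqref{leaders} and \ax{N}, the outcome of this profile is $e_3$. Hence $f[t,2,0;1]=e_3$ for all $t\geqslant3$.
\end{proof}

We close by checking that every axiom in our main result has work to do. The first three examples below are taken from \cite[Theorem 4]{Krukowski}.

\begin{theorem}
\label{independence}
For $m\geqslant2$ and $n\geqslant3$, none of \axn{NB}{n}, \axn{U}{n} and \ax{RS} can be removed from Theorem \ref{main}. For $m\geqslant3$ and $n\geqslant6$, neither can \ax{DP}.
\end{theorem}
\begin{proof}
For each axiom we give a function which satisfies the other three, but agrees with neither $\Maj$ nor $\Un$ on the set of profiles with at most $n$ voters.
\begin{enumerate}
\item For \axn{NB}{n}, elect the lowest-numbered candidate who receives a vote, and return $0$ if all abstain. This function satisfies \ax{DP} and \ax{U}. It satisfies \ax{RS} because the winner of $P$ occurs in $RP$, while no candidate absent from $P$ does. It returns $e_1$ on $e_1e_2$.

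\item For \axn{U}{n}, take the constant function $0$.

\item For \ax{RS}, elect $k$ on the Pareto profiles for $k$ and return $0$ elsewhere. This function satisfies \ax{N}, \ax{DP} and \ax{PO}. It differs from $\Maj$ on $e_1^2e_2$ and from $\Un$ on $e_10$.

\item For \ax{DP}, let $f$ equal the function $f_{\{2\}}$ from the proof of Theorem \ref{three} on profiles with entries in $\{0,e_1,e_2,e_3\}$, and let it equal $\Maj$ elsewhere. The verification of \ax{RS} is the same as before, with two more profiles to consider up to permutations. For $k\geqslant4$, the profile $e_1^2e_2^2e_k$ reduces to $e_2^2e_1^2e_3$, and both have outcome $0$. The profile $e_1^3e_2^2e_k$ reduces to $0^3e_1^20$, and both have outcome $e_1$. For six or more voters $f=\Maj$, so \axn{U}{n} and \axn{NB}{n} hold. However, $f(e_1^2e_2^2)=e_3$.\qedhere
\end{enumerate}
\end{proof}

The truncation of $\Maj$ at $n$ shows, moreover, that the conclusion of Theorem \ref{main} cannot be extended beyond $n$ voters. For the same reason, finitely many sizes would not suffice in the first part of Corollary \ref{global}.

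\end{document}
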